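\documentclass[12pt]{article}

\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{CC}{Corollary}
\newtheorem{TT}{Theorem}
\newtheorem{LL}{Lemma}
\newtheorem{DD}{Definition}

\begin{document}

\begin{center}
{\Large\bf Size of Support Vertices \\[4mm]
of Master Corner Polyhedra}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace*{5mm}
{\small\noindent
We ask how small a support vertex of the master corner polyhedron $P(G,g_0)$ can be
when $G$ is cyclic of order $D$ and $g_0\neq\overline0.$
The size of a vertex $t$ is the product $\prod_g(t(g)+1),$ which is at most $D$ by Gomory's inequality.
We prove that, for fixed $\delta>0,$ a support vertex with $k\le(1-\delta)\log_2\log_2D$ nonzero components
has size at least $D^{k/(k+1)-o(1)},$ and that this exponent is exact for each fixed $k.$
Every support vertex has size at least $(\log D)^{1-o(1)}.$
The main result is a construction showing that the order $\log\log D$ cannot be improved
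and that the last bound is tight up to a constant in the exponent:
for infinitely many $D,$ there are support vertices with $O(\log\log D)$ nonzero components and of size $(\log D)^{O(1)}.$
For these polyhedra, vertices of such size remain in the basis whatever other operations of merging group elements are allowed.}

\section{Introduction}

Let $G$ be an Abelian group of order $D,$ let $G^+=G\setminus\{\overline0\},$ and let $g_0\in G^+.$
The master corner polyhedron $P(G,g_0)$ of R.~Gomory \cite{Gom69} is the convex hull of the non-negative integer solutions to the equation
\begin{equation}\label{group}
\sum_{g\in G^+}t(g)g=g_0.
\end{equation}
We call them simply solutions. The elements of $G_t=\{g\in G^+\mid t(g)>0\}$ are the \emph{parts} of $t,$
and the numbers $t(g),$ $g\in G_t,$ form its multiplicity type.
The \emph{size} of $t$ is
$$
\|t\|=\prod_{g\in G_t}(t(g)+1),
$$
the number of integer points $p$ with $0\le p\le t.$ It depends only on the multiplicity type.
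Gomory showed that every vertex $t$ is irreducible, which means that these points $p$ have pairwise distinct sums $\sum_gp(g)g.$ Hence
\begin{equation}\label{gomory}
2^{|G_t|}\le\|t\|\le D.
\end{equation}

V.~Shlyk \cite{Sh11}, see also \cite{Sh13}, found two operations that merge parts of a vertex $s$ and produce a new vertex.
With $e_g$ standing for the unit vectors, they are
\begin{align*}
\mu_{h,f}(s)&=s+s(h)(e_{h+f}-e_h-e_f), && h,f\in G_s,\ h\ne f,\ s(h)\le s(f),\\
\mu_h(s)&=s-s(h)e_h+e_{s(h)h}, && s(h)>1.
\end{align*}
A vertex that is not the image of a vertex under a $\mu$-operation is called a support vertex.
Support vertices form a basis from which the $\mu$-operations build all vertices.
The paper \cite{Sh11} asks what their multiplicity types are and whether other operations could reduce the basis.
For the related polytope of integer partitions, the structure of support vertices is still listed as an open problem in \cite{Sh26}.

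Work on the size of vertices has dealt with the upper end of (\ref{gomory}).
This inequality underlies the distance--sparsity bounds for corner polyhedra in \cite{ACHW}
and the estimate for the number of vertices of the partition polytope in \cite{Sh26};
vertices of integer hulls with many parts are studied in \cite{BJK}.
We consider the lower end, on which we know of no earlier result for support vertices.
A vertex whose size is far below $D$ seems to leave much room in the group for splitting one of its parts,
so one may expect that it is never a support vertex.
For cyclic groups, we determine the order of the number of parts up to which this expectation is always correct.
It is $\log\log D,$ and at this order the size of a support vertex can fall from $D^{1-o(1)}$ to a power of $\log D.$

Besides irreducibility, we use two known results.
One is a consequence of Minkowski's theorem: if a real square matrix $A$ satisfies $0<|\det A|<1,$
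then for some integer vector $x\ne0,$ all components of $Ax$ are less than 1 in absolute value.
The other is due to A.~Ingham \cite{Ing}: for all large $x,$ the interval $(x,x+x^{2/3}]$ contains a prime.
Two ideas are borrowed from the theory of lattice simplices with one interior lattice point.
Lemma~\ref{L-approx} follows the method of Hensley \cite{Hen} and Lagarias and Ziegler \cite{LZ} in the form given to it by Averkov \cite{Av}.
The use of rapidly converging sums of fractions to make an integer point almost degenerate goes back to Zaks, Perles, and Wills \cite{ZPW}.

The plan is the following.
In Section~2, we separate a vertex from the other solutions by a margin that depends only on the number of its parts.
In Section~3, we deduce that, for cyclic $G,$ a support vertex with $k\le(1-\delta)\log\log D$ parts has size at least $D^{k/(k+1)-o(1)},$
and that any support vertex has size at least $(\log D)^{1-o(1)}.$
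Section~4 contains the main result. For an infinite family of cyclic groups, we construct a vertex
that can be obtained by merging parts only from vertices of size $(\log D)^{O(1)}.$
This yields support vertices of such size with $O(\log\log D)$ parts.
Section~5 lists the questions that remain.

All logarithms are binary. For an integer vector $y,$ we write $[y]=\sum_gy(g)g\in G.$
A solution \emph{on} a set $H\subseteq G^+$ is one whose parts belong to $H.$
A \emph{weight} on $H$ is a vector $\pi=(\pi(g),g\in H)$ with positive components, and $\pi\cdot y$ is the weight of $y.$
A solution $t$ is a vertex if and only if it is not a convex combination of other solutions on $G_t.$
In particular, $t$ is a vertex if it is the only lightest solution on $G_t$ for some weight.

\section{Separating a vertex from other solutions}

The aim of this section is to find, for a given vertex, a weight whose components are not too small.
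Here $G$ may be any finite Abelian group. We start with an approximation lemma, whose proof is adapted from \cite[Section 3]{Av}.

\begin{LL}\label{L-approx}
Let $\nu_1,\ldots,\nu_n>0,$ and let $\rho=1-\sum_i\nu_i$ satisfy $0<\rho<(2n)^{-2^n}.$
Then there exist integers $p_1,\ldots,p_n\ge0$ with $q=\sum_ip_i\ge1$ such that $p_i\le(q+1)\nu_i$ for all $i.$
\end{LL}

\noindent{\bf Proof.}
Suppose there are no such integers. Let $\nu_1\ge\ldots\ge\nu_n,$ and for $0\le j\le n,$ set
$\Pi_j=\nu_1\cdots\nu_j$ and $\rho_j=1-\nu_1-\ldots-\nu_j.$

We claim that $\rho_j\ge\Pi_j.$ This is clear for $j=0.$ For $j\ge1,$ the linear forms
$$
p_1/\nu_1-q,\quad\ldots,\quad p_j/\nu_j-q,\quad q-p_1-\ldots-p_j
$$
in $p_1,\ldots,p_j,q$ have determinant $\rho_j/\Pi_j>0.$
If it is less than 1, then all forms are less than 1 in absolute value at some nonzero integer point.
At this point $q=\sum_{i\le j}p_i.$ Moreover $q\ne0,$ for otherwise $|p_i|<\nu_i<1$ for all $i\le j.$
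Changing the sign if necessary, we get $q\ge1$ and $0\le(q-1)\nu_i<p_i<(q+1)\nu_i.$
Setting $p_i=0$ for $i>j$ contradicts our supposition, and the claim follows.

Since $\rho=\rho_n\ge\Pi_n,$ there is a least index $j$ with $\rho\ge\Pi_j/2.$ For $i<j,$
$$
\Pi_i\le\rho_i\le\rho+n\nu_{i+1}<\Pi_i/2+n\nu_{i+1},
$$
whence $\Pi_{i+1}/(2n)\ge(\Pi_i/(2n))^2.$
Thus $\rho\ge\Pi_j/2\ge n(2n)^{-2^j}\ge(2n)^{-2^n},$ a contradiction. $\hfill\square$

\begin{TT}\label{T-margin}
Let $t$ be a vertex of $P(G,g_0)$ with $k$ parts, and let $\eta=(2k+2)^{-2^{k+1}}.$
There exists a weight $\pi$ on $G_t$ such that
\begin{itemize}
\item[{\rm(i)}] $\pi\cdot t\le2,$ and $\pi(g)\ge\eta/(2k\,t(g))$ for all $g\in G_t;$
\item[{\rm(ii)}] $\pi\cdot y\ge\pi\cdot t+\eta/2$ for every solution $y\ne t$ on $G_t.$
\end{itemize}
\end{TT}

\noindent{\bf Proof.}
Let $Y\subset\mathbb R^{G_t}$ be the set of solutions on $G_t$ other than $t.$
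We first show that no $z\in\mathrm{conv}\,Y$ satisfies $z\le(1+\eta)t.$
Otherwise, by Carath\'eodory's theorem, there are $n\le k+1$ points $y_i\in Y$ and numbers $\nu_i>0$ with
$$
\sum_i\nu_iy_i\le t,\qquad\sum_i\nu_i=\frac1{1+\eta}.
$$
Lemma~\ref{L-approx} applies to the $\nu_i.$ With $p_i$ and $q$ from the lemma, the integer point
$y=(q+1)t-\sum_ip_iy_i$ is non-negative, and $[y]=g_0.$
So $(q+1)t$ is the sum of $q+1$ solutions, not all equal to $t,$ which is impossible for a vertex.

Hence a hyperplane separates $\mathrm{conv}\,Y+\mathbb R_+^{G_t}$ from the point $(1+\eta)t,$ possibly non-strictly.
Its normal $\pi_1$ is non-negative and can be scaled so that $\pi_1\cdot t=1$ and $\pi_1\cdot y\ge1+\eta$ for $y\in Y.$
Set $\pi(g)=\pi_1(g)+\eta/(2k\,t(g)).$ Then $\pi\cdot t=1+\eta/2,$ and both assertions follow. $\hfill\square$

\section{Support vertices with few parts}

In this section, we show that a small vertex with few parts always results from a $\mu$-operation.

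It is useful to have the inverse form of the operations. Let $s$ be a vertex and $t=\mu(s).$
By irreducibility of $s,$ the element created by $\mu$ is neither $\overline0$ nor a part of $s.$ Therefore,
\begin{align}
s&=t+t(h+f)(e_h+e_f-e_{h+f})&&\text{if }\mu=\mu_{h,f},\label{inv1}\\
s&=t+s(h)e_h-e_g,\quad g=s(h)h,\ t(g)=1,&&\text{if }\mu=\mu_h,\label{inv2}
\end{align}
and $h\notin G_t$ in both cases. Denote by $\tau(D)$ the number of divisors of $D.$

\begin{TT}\label{T-lower}
Let $G$ be cyclic of order $D,$ and let $t$ be a support vertex of $P(G,g_0)$ with $k$ parts. Then
$$
\|t\|^{1+1/k}\ge\frac{D}{\tau(D)\,\Gamma_k},\qquad\text{where}\quad\Gamma_k=(2k+2)^{(k+1)2^{k+2}}.
$$
\end{TT}

\noindent{\bf Proof.}
Take $\eta$ and $\pi$ from Theorem~\ref{T-margin} and set $X=8k/\eta.$
Let $h$ be a part of the least multiplicity $m=t(h),$ so that $m\le\|t\|^{1/k}.$
For all but at most $2k+4$ elements $f\in G,$ the elements $f$ and $h-f$ are distinct and lie outside $G_t\cup\{\overline0\}.$
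For such an $f,$ consider the solution
$$
s=t+m(e_f+e_{h-f}-e_h).
$$
Since $\mu_{f,h-f}(s)=t$ and $t$ is a support vertex, $s$ is not a vertex.

Extend $\pi$ by $\pi(f)=\pi(h-f)=\pi(h)/2.$ Then $\pi\cdot s=\pi\cdot t,$
and there is a solution $y\ne s$ on $G_s$ with $\pi\cdot y\le\pi\cdot t\le2.$
Let $a=y(f)$ and $b=y(h-f).$
If $a=b,$ then replacing these parts by $a$ copies of $h$ gives a solution on $G_t$ that differs from $t$ and has weight at most $\pi\cdot t.$
This contradicts Theorem~\ref{T-margin}~(ii). So $a\ne b,$ and
\begin{equation}\label{bad}
(a-b)f=g_0-bh-\sum_{g\in G_t\setminus\{h\}}y(g)g.
\end{equation}
By Theorem~\ref{T-margin}~(i), $a,b\le Xm$ and $y(g)\le Xt(g)$ for $g\in G_t\setminus\{h\}.$

Thus the right-hand side of (\ref{bad}) belongs to a set that does not depend on $f$ and has at most
$\prod_{g\in G_t}(Xt(g)+1)\le X^k\|t\|$ elements.
As $G$ is cyclic, each equation $jf=g$ has at most $\gcd(j,D)$ roots $f,$ and
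$$
\sum_{0<|j|\le Xm}\gcd(j,D)\le2\sum_{d\mid D}d\cdot\frac{Xm}{d}=2Xm\,\tau(D).
$$
Counting all elements $f\in G,$ we obtain
$$
D\le2k+4+2\tau(D)X^{k+1}m\|t\|\le3\tau(D)X^{k+1}\|t\|^{1+1/k}.
$$
Finally, $24k\le1/\eta$ gives $3X^{k+1}\le\eta^{-2(k+1)}=\Gamma_k.$ $\hfill\square$

\begin{CC}\label{C-lower}
Let $G$ be cyclic of order $D\to\infty,$ and let $t$ be a support vertex of $P(G,g_0)$ with $k$ parts. Then, uniformly in $g_0$ and $t,$
\begin{itemize}
\item[{\rm(i)}] $\|t\|\ge D^{k/(k+1)-o(1)}$ if $k\le(1-\delta)\log\log D$ for a fixed $\delta>0;$
\item[{\rm(ii)}] $\|t\|\ge(\log D)^{1-o(1)}$ for any $k.$
\end{itemize}
\end{CC}

\noindent{\bf Proof.}
In case (i), $\log\Gamma_k\le(\log D)^{1-\delta+o(1)},$ so $\Gamma_k=D^{o(1)}.$ The divisor bound $\tau(D)=D^{o(1)}$ gives the assertion.
For any fixed $\delta>0,$ either (i) applies or $\|t\|\ge2^k\ge(\log D)^{1-\delta}.$ This gives (ii). $\hfill\square$

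The exponent $k/(k+1)$ cannot be increased.

\vspace{2mm}\noindent
{\bf Example 1.}
Let $m\ge2,$ let $G$ be cyclic of order $D=m(m+1)^k,$ and let $\gamma$ generate its subgroup $H$ of order $(m+1)^k.$
Let $t$ have the parts $(m+1)^i\gamma,$ $0\le i<k,$ each of multiplicity $m,$ so that $g_0=-\gamma.$
Give every part the weight 1. A lightest solution on $G_t$ has no multiplicity above $m,$ since $m+1$ equal parts can be replaced by at most one part.
By uniqueness of the base $m+1$ expansion, it equals $t.$ Hence $t$ is a vertex.

Suppose $t=\mu(s)$ for a vertex $s.$ Case (\ref{inv2}) is excluded by $m\ge2.$
In case (\ref{inv1}), if $f\notin G_t$ then $\|s\|=(m+1)^{k+1}>D.$
If $f\in G_t$ then all parts of $s$ lie in $H,$ while $\|s\|>|H|.$
Both possibilities contradict irreducibility.
So $t$ is a support vertex, and $\|t\|\sim D^{k/(k+1)}$ for fixed $k$ and $m\to\infty.$

\vspace{2mm}\noindent
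{\bf Example 2.}
Theorem~\ref{T-lower} does not extend to all Abelian groups.
Let $g$ be an element of order 4 in $\mathbb Z_4\oplus\mathbb Z_2^n,$ and let $g_0=3g.$
The vertex $t=3e_g$ could result only from a point $3e_h+3e_f$ with $h+f=g.$
One of $h,f$ then has order 2, so this point is reducible. Thus $t$ is a support vertex of size 4 for every $n.$

\section{Small support vertices}

We now show that Corollary~\ref{C-lower} is close to the best possible.
We construct a vertex $t$ with $2r+3$ parts in a cyclic group whose order is doubly exponential in $r.$
Every weight for which $t$ is lightest makes certain solutions with very large multiplicities almost as light as $t.$
If the parts of $t$ are split into too many pieces, these solutions can be modified into a strictly lighter one.

\subsection{The moduli}

For an odd number $n_i,$ denote by $\beta_{ij}\in\{0,1\}$ the coefficient of $2^j$ in the binary expansion of $2^in_i.$
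Thus $\beta_{ii}=1$ and $\beta_{ij}=0$ for $j<i.$

\begin{LL}\label{L-moduli}
There are constants $c_1,c_2>0$ such that, for every sufficiently large $r,$ there exist integers $5\le n_1<\ldots<n_r,$
pairwise coprime and coprime to $6,$ and numbers $\lambda_1,\ldots,\lambda_r>1/n_r$ with the following properties:
\begin{itemize}
\item[{\rm(i)}] for all real $w_1,\ldots,w_r,$
$$
\sum_{i=1}^r\lambda_i\Big((n_i-1)w_i-\sum_{j=i+1}^r\beta_{ij}w_j\Big)=w_1+\sum_{j=1}^rw_j;
$$
\item[{\rm(ii)}] the number $\varepsilon=1-\sum_i\lambda_i$ satisfies $0<\varepsilon\le4^{r+3}/n_r^2;$
\item[{\rm(iii)}] $\log\log n_r\ge c_1r,$ $\;n_r\ge4^{r+4}n_{r-1},$ and $\sum_{i=j}^r1/n_i\le c_2/n_j$ for all $j.$
\end{itemize}
\end{LL}

\noindent{\bf Proof.}
Start with $\varepsilon_0=1$ and $n_0=3.$ When $n_i$ and $\lambda_i$ are known for $i<j,$ set
$$
\alpha_1=2,\qquad\alpha_j=1+\sum_{1\le i<j}\beta_{ij}\lambda_i\ \ (j>1),\qquad x_j=1+\frac{\alpha_j}{\varepsilon_{j-1}}.
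$$
For an odd integer $n_j>x_j,$ to be chosen below, define $\lambda_j=\alpha_j/(n_j-1)$ and
\begin{equation}\label{eps}
\varepsilon_j=\varepsilon_{j-1}-\lambda_j=\frac{\alpha_j(n_j-x_j)}{(x_j-1)(n_j-1)}>0.
\end{equation}
Then $\sum_i\lambda_i<1$ at every step, so $1\le\alpha_j\le2.$
Comparing the coefficients of $w_j$ shows that (i) holds for any choice of the $n_j.$

First, run this process indefinitely, taking for $n_j$ the least prime greater than $\max(x_j,n_{j-1}).$
The sequence begins with $5,7,11,13,23,137.$
We have $x_j\ge n_{j-1}$ for infinitely many $j.$ Indeed, otherwise the $n_j$ would eventually run through consecutive primes,
and $\sum_j\lambda_j\ge\sum_j1/n_j$ would diverge.
If such a $j$ is large, then $n_j\le x_j+x_j^{2/3}$ by Ingham's theorem, and (\ref{eps}) yields
\begin{equation}\label{growth}
x_{j+1}>\frac1{\varepsilon_j}\ge\frac{(x_j-1)^2}{2x_j^{2/3}}\ge n_j^{5/4}.
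\end{equation}
In particular $x_{j+1}\ge n_j,$ so (\ref{growth}) holds for all $j$ from some absolute $j_0$ on.

Now fix a large $r,$ keep the primes $n_1,\ldots,n_{r-1},$ and redefine $n_r$ as the least integer greater than $x_r$
that is coprime to $6n_1\cdots n_{r-1}.$
This product has $r+1$ prime factors. By inclusion--exclusion, among any $L$ consecutive integers at least $L2^{-r-1}-2^{r+1}$ are coprime to it.
Hence $n_r-x_r\le4^{r+1}+1.$

By (\ref{growth}), $n_{j+1}>x_{j+1}>n_j^{5/4}$ for $j_0\le j<r.$ For large $r,$ this implies (iii) and also $x_r-1\ge n_r/2.$
Now (\ref{eps}) gives $\varepsilon=\varepsilon_r\le8(4^{r+1}+1)/n_r^2,$ which proves (ii). $\hfill\square$

\subsection{The vertex}

Fix a large $r$ and the numbers from Lemma~\ref{L-moduli}. Set $M=2^r$ and
$$
G=Q\oplus\mathbb Z_{n_1}\oplus\ldots\oplus\mathbb Z_{n_r},\qquad Q=\mathbb Z_{2^{3r+2}}\oplus\mathbb Z_3.
$$
This group is cyclic of even order $D\ge n_r.$ Let $g_0$ be any element outside the subgroup $2G.$

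Choose $d\in G$ of order $2^{3r+1}=2^{r+1}M^2,$ and define
$$
u=Md,\qquad\sigma_0=-Mu,\qquad\sigma_i=2^i\sigma_0.
$$
Then $\sigma_0$ has order $2^{r+1},$ so
\begin{equation}\label{sigma}
\sum_{j=0}^r\sigma_j=Mu,\qquad n_i\sigma_i=\sum_{j=i}^r\beta_{ij}\sigma_j\quad(1\le i\le r).
\end{equation}
Multiplication by an odd number is invertible on $\langle u\rangle.$
We can therefore choose $b\in\langle u\rangle\oplus\mathbb Z_3$ and $\ell_i\in\langle u\rangle\oplus\mathbb Z_{n_i},$
whose second components generate $\mathbb Z_3$ and $\mathbb Z_{n_i},$ so that
$$
3b=\sigma_0,\qquad n_i\ell_i=2^{i-1}u\quad(1\le i\le r).
$$
Set $\ell_i'=\sigma_i-\ell_i.$ The elements $d,b,\ell_i,\ell'_i$ are nonzero, distinct, and belong to $2G.$

We will use the vectors
$$
U=Me_d,\qquad S_0=3e_b,\qquad S_i=e_{\ell_i}+e_{\ell'_i}\quad(1\le i\le r),\qquad S_{r+1}=0,
$$
for which $[U]=u$ and $[S_i]=\sigma_i.$ Define
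\begin{equation}\label{t}
t^\circ=(M-1)e_d+2e_b+e_v+\sum_{i=1}^rS_i,\qquad t=t^\circ+(M-1)U+S_0,
\end{equation}
where the element $v$ is determined by the condition $[t]=g_0.$
Since $v\notin2G,$ the solution $t$ has $2r+3$ parts. Its multiplicity type is $\langle M^2-1,5,1,\ldots,1\rangle.$

We call the following vectors \emph{exchanges}:
\begin{align*}
A_i&=n_ie_{\ell_i}-2^{i-1}U,&&1\le i\le r,\\
A'_i&=n_ie_{\ell'_i}-\Big((M-2^{i-1})U+S_0+\sum_{j=i}^r\beta_{ij}S_j\Big),&&1\le i\le r,\\
E_i&=2S_i-S_{i+1},&&0\le i\le r,\\
F&=MU-\sum_{j=0}^rS_j.
\end{align*}
Each exchange $Z$ satisfies $[Z]=\overline0;$ for $A'_i$ and $F$ this follows from (\ref{sigma}).
Each is written as $Z^+-Z^-$ with $Z^+\ge0$ and $0\le Z^-\le t.$ Consequently, $t+Z$ is a solution,
and so is $y-Z$ for every solution $y\ge Z^+.$

For a weight $\pi$ on $G_t,$ we write
$$
\omega=\pi\cdot U,\qquad w_i=\pi\cdot S_i,\qquad a_i=\pi\cdot A_i,\qquad a'_i=\pi\cdot A'_i.
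$$
We say that $\pi$ is normalized if $M\omega+w_0=1.$ For a normalized weight,
\begin{gather}
(n_i-1)w_i-\sum_{j=i+1}^r\beta_{ij}w_j=1+a_i+a'_i\qquad(1\le i\le r),\label{link}\\
\pi\cdot F=1-2w_0-\sum_{j=1}^rw_j,\qquad\pi\cdot E_0=2w_0-w_1.\label{base}
\end{gather}

\begin{LL}\label{L-vertex}
The point $t$ is a vertex of $P(G,g_0).$
\end{LL}

\noindent{\bf Proof.}
We first build a weight that is positive on all exchanges.
Take $\gamma>0$ with $(1+2\gamma)(1-\varepsilon)<1,$ and define positive numbers $w_r,\ldots,w_1$ successively by
\begin{equation}\label{rec}
(n_i-1)w_i=1+2\gamma+\sum_{j=i+1}^r\beta_{ij}w_j.
\end{equation}
By Lemma~\ref{L-moduli}~(i), $w_1+\sum_{j=1}^rw_j=(1+2\gamma)(1-\varepsilon)<1.$
So we can choose $w_0$ with
$$
w_1<2w_0<1-\sum_{j=1}^rw_j.
$$
Set $\omega=(1-w_0)/M,$ $\pi(d)=\omega/M,$ $\pi(b)=w_0/3,$ and
$$
n_i\pi(\ell_i)=\gamma+2^{i-1}\omega,\qquad
n_i\pi(\ell'_i)=\gamma+(M-2^{i-1})\omega+w_0+\sum_{j=i}^r\beta_{ij}w_j.
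$$
By (\ref{rec}), $\pi(\ell_i)+\pi(\ell'_i)=w_i,$ so the notation is consistent. Let $\pi(v)$ exceed the weight of $t-e_v.$

Now $a_i=a'_i=\gamma>0,$ and both quantities in (\ref{base}) are positive.
For $1\le i<r,$ (\ref{rec}) gives
$$
(n_{i+1}-1)w_{i+1}<2+2\gamma<2(n_i-1)w_i,
$$
hence $\pi\cdot E_i>0.$ Also $\pi\cdot E_r=2w_r>0.$

Let $y$ be a lightest solution on $G_t.$ The number $y(v)$ is odd because $g_0\notin2G,$ so $y(v)=1$ by the choice of $\pi(v).$
Projecting the equality $[y-t]=\overline0$ to $\mathbb Z_3$ and to $\mathbb Z_{n_i},$ we find
$$
y(b)\equiv2\pmod3,\qquad y(\ell_i)\equiv y(\ell'_i)\pmod{n_i}.
$$
The inequality $y\ge Z^+$ fails for every exchange $Z,$ as otherwise $y-Z$ would be lighter.
The exchanges $A_i$ and $A'_i$ show that $y(\ell_i),y(\ell'_i)<n_i,$ so $y(\ell_i)=y(\ell'_i).$
Then $E_i$ shows that this common value is 0 or 1.
Similarly, $E_0$ gives $y(b)\in\{2,5\}$ and $F$ gives $y(d)<M^2.$ Therefore,
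$$
t-y=ze_d+\sum_{i=0}^r\theta_iS_i,\qquad0\le z<M^2,\quad\theta_i\in\{0,1\}.
$$
The equality $[t-y]=\overline0$ means that $z\equiv M^2\sum_i\theta_i2^i\pmod{2^{r+1}M^2}.$
So $z$ and all $\theta_i$ vanish, and $y=t.$ $\hfill\square$

The next lemma says that $t$ is a vertex only by a very narrow margin.

\begin{LL}\label{L-rigid}
Let $\pi$ be a normalized weight for which $t$ is a lightest solution on $G_t.$ Then $\pi$ is non-negative on all exchanges, and
$$
\pi\cdot F\le\varepsilon,\qquad\sum_{i=1}^r(a_i+a'_i)\le\frac{4^{r+3}}{n_r},\qquad\frac1{n_i}\le w_i\le\frac4{n_i}\quad(1\le i\le r).
$$
\end{LL}

\noindent{\bf Proof.}
For any exchange $Z,$ the point $t+Z$ is a solution, so $\pi\cdot Z\ge0.$
Add the equalities (\ref{link}) with the multipliers $\lambda_i.$ By Lemma~\ref{L-moduli}~(i) and (\ref{base}),
$$
\sum_{i=1}^r\lambda_i(a_i+a'_i)+\pi\cdot F+\pi\cdot E_0=\varepsilon.
$$
As $\lambda_i>1/n_r,$ this and Lemma~\ref{L-moduli}~(ii) give the first two bounds.
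In particular $a_i+a'_i\le1.$ Since $\sum_{j=1}^rw_j\le1$ by (\ref{base}), equality (\ref{link}) yields $1\le(n_i-1)w_i\le3.$
The last bound follows from $n_i\ge5.$ $\hfill\square$

Note that $\pi\cdot t\ge1/2$ for a normalized weight, and $\varepsilon\le1/n_r\le2^{-2^{c_1r}}.$
So the solution $t+F$ shows that the doubly exponential dependence on $k$ in Theorem~\ref{T-margin} is unavoidable.

\subsection{Refinements}

\begin{DD}
A solution $s$ refines a solution $t$ if there are non-negative integer vectors $R_h,$ $h\in G_t,$ such that $[R_h]=h$ and
$s=\sum_{h\in G_t}t(h)R_h.$
\end{DD}

In other words, $t$ is obtained by merging parts of $s$ into blocks, equal parts of $t$ coming from identical blocks.
This relation is transitive. By (\ref{inv1}) and (\ref{inv2}), every vertex $s$ refines each of its images $\mu(s).$

\begin{LL}\label{L-refine}
There is an absolute constant $c_3$ such that every vertex $s$ of $P(G,g_0)$ that refines the vertex {\rm(\ref{t})} satisfies $\|s\|\le2^{c_3r}.$
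\end{LL}

\noindent{\bf Proof.}
For a vector $y$ indexed by $G_t,$ write $Ry=\sum_hy(h)R_h.$ Then $[Ry]=[y]$ and $s=Rt.$
By Theorem~\ref{T-margin}, there is a weight $\tilde\pi$ on $G_s$ for which $s$ is the lightest solution on $G_s.$
Define a weight on $G_t$ by $\pi(h)=\tilde\pi\cdot R_h,$ and scale both weights so that $\pi$ is normalized.
Since $\pi\cdot y=\tilde\pi\cdot Ry,$ the point $t$ is a lightest solution on $G_t,$ and Lemma~\ref{L-rigid} applies to $\pi.$

Let $s^\circ=Rt^\circ.$ By (\ref{t}), $t(h)\le t^\circ(h)^2+2t^\circ(h)$ for every part $h.$ Hence, for all $g,$
$$
s(g)\le\sum_h\big(t^\circ(h)R_h(g)\big)^2+2s^\circ(g)\le s^\circ(g)^2+2s^\circ(g).
$$
This gives $\|s\|\le\|s^\circ\|^2,$ and it is enough to bound $\|s^\circ\|.$

Fix an integer $K>8c_2+1,$ and set $K_i=K$ for $i<r$ and $K_r=4^{r+4}K.$ We will prove that
\begin{equation}\label{classes}
\|s^\circ\|\le|Q|\,K_1\cdots K_r=3\cdot2^{3r+2}\cdot4^{r+4}K^r,
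\end{equation}
which implies the lemma.

Every element of $G$ is uniquely written as $q+\sum_iz_i\ell_i$ with $q\in Q$ and $0\le z_i<n_i.$
Classify the elements by $q$ and the residues of the $z_i$ modulo $K_i.$
If (\ref{classes}) fails, there are two distinct integer points $0\le p,p'\le s^\circ$ with $[p]$ and $[p']$ in the same class.
As $s$ is irreducible and $s^\circ\le s,$ we have $[p]\ne[p'].$
Interchanging $p$ and $p'$ if necessary, we can write, for some $1\le j\le r,$
\begin{equation}\label{shift}
[p]-[p']=\sum_{i=1}^jm_i\ell_i,\qquad|m_i|<n_i,\qquad m_j\ge K_j.
\end{equation}
Denote this element by $\Delta.$

We construct two vectors with the sums $g_0-\Delta$ and $g_0+\Delta.$
Every element of $\langle\sigma_j\rangle$ is a sum of a subset of $\sigma_j,\ldots,\sigma_r.$
So there are $\theta_j,\ldots,\theta_r\in\{0,1\}$ with $\sum_{i=j}^r(\beta_{ji}+\theta_i)\sigma_i=m_j\sigma_j.$ Set
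\begin{align*}
y_1&=t+\sum_{i=1}^j(A_i-m_ie_{\ell_i}),\\
y_2&=t+\sum_{i=1}^{j-1}(A_i+m_ie_{\ell_i})+A'_j-m_je_{\ell'_j}+\sum_{i=j}^r(\beta_{ji}+\theta_i)S_i.
\end{align*}
Then $[y_1]=g_0-\Delta,$ and $\sigma_j-\ell'_j=\ell_j$ gives $[y_2]=g_0+\Delta.$ Expanding the exchanges, we get
\begin{align*}
y_1&=t^\circ+(M-2^j)U+S_0+\sum_{i=1}^j(n_i-m_i)e_{\ell_i},\\
y_2&=t^\circ+\sum_{i=1}^{j-1}(n_i+m_i)e_{\ell_i}+(n_j-m_j)e_{\ell'_j}+\sum_{i=j}^r\theta_iS_i.
\end{align*}
Thus $y_1,y_2\ge t^\circ,$ and so $Ry_1,Ry_2\ge s^\circ.$ It follows that
$$
Ry_1-p'+p\qquad\text{and}\qquad Ry_2-p+p'
$$
are solutions on $G_s.$ Neither is lighter than $s,$ and $p,p'$ cancel in their sum.
Therefore $\pi\cdot y_1+\pi\cdot y_2\ge2\,\pi\cdot t.$ By Lemma~\ref{L-rigid} and Lemma~\ref{L-moduli}~(iii),
\begin{align*}
0&\le\pi\cdot y_1+\pi\cdot y_2-2\,\pi\cdot t\\
&=2\sum_{i=1}^{j-1}a_i+a_j+a'_j-m_jw_j+\sum_{i=j}^r(\beta_{ji}+\theta_i)w_i\\
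&\le\frac{2\cdot4^{r+3}}{n_r}-\frac{m_j}{n_j}+\frac{8c_2}{n_j}.
\end{align*}
So $m_j\le8c_2+2\cdot4^{r+3}n_j/n_r.$
For $j<r,$ the right-hand side is less than $8c_2+1<K_j,$ since $n_r\ge4^{r+4}n_{r-1}.$
For $j=r,$ it is less than $K_r.$ This contradicts (\ref{shift}) and proves (\ref{classes}). $\hfill\square$

\begin{TT}\label{T-small}
There are an absolute constant $C$ and infinitely many even numbers $D$ with the following property.
If $G$ is cyclic of order $D$ and $g_0\notin2G,$ in particular if $g_0$ generates $G,$ then $P(G,g_0)$ has a support vertex $s$ with
$$
\|s\|\le(\log D)^C\qquad\text{and}\qquad|G_s|\le C\log\log D.
$$
\end{TT}

\noindent{\bf Proof.}
For each large $r,$ take the group $G$ and the vertex $t$ of Subsection~4.2.
As long as the current vertex is not a support vertex, replace it by a vertex from which it results by a $\mu$-operation.
The sum of the components grows at each step, and there are finitely many vertices.
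So we arrive at a support vertex $s$ that refines $t.$
By Lemma~\ref{L-refine}, $\|s\|\le2^{c_3r},$ while $\log\log D\ge c_1r$ by Lemma~\ref{L-moduli}~(iii).
This is the first inequality with $C=c_3/c_1.$ The second follows from (\ref{gomory}). $\hfill\square$

\subsection{Bases}

Lemma~\ref{L-refine} concerns all refinements, so it also limits the effect of any new operations that merge parts.
Call a set $B$ of vertices a \emph{merging basis} if every vertex of $P(G,g_0)$ is refined by the image of a member of $B$
under an automorphism of $G$ that fixes $g_0.$
The bases $B_A,$ $B_S,$ and $B_{AS}$ of \cite{Sh11}, which use automorphisms, $\mu$-operations, and both, respectively, are of this kind.

\begin{CC}\label{C-bases}
For the polyhedra of Theorem~\ref{T-small}, every merging basis contains a vertex of size at most $(\log D)^C.$
\end{CC}

\noindent{\bf Proof.}
An automorphism that fixes $g_0$ permutes the components of the solutions, so it preserves vertices and their sizes.
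Apply Lemma~\ref{L-refine} to the image of a member of the basis that refines the vertex (\ref{t}). $\hfill\square$

\section{Conclusion}

For cyclic groups, the multiplicity types of support vertices behave in two different ways.
With at most $(1-\delta)\log\log D$ parts, the $\mu$-operations remove from the basis every vertex whose size is substantially below $D^{k/(k+1)}.$
When $k$ tends to infinity in this range, the surviving vertices meet Gomory's bound up to a factor $D^{o(1)}.$
With $O(\log\log D)$ parts, vertices of polylogarithmic size can survive, and then no merging operation removes all of them.
If $\sigma(G,g_0)$ denotes the least size of a support vertex, Corollary~\ref{C-lower} and Theorem~\ref{T-small} give
$$
1\le\liminf_{D\to\infty}\frac{\log\sigma(G,g_0)}{\log\log D}\le C
$$
for cyclic groups $G$ of order $D$ and generators $g_0.$

We have not determined the value of this lower limit, and we have made no attempt to optimize $C.$
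The proof of Theorem~\ref{T-small} bounds the support vertex without identifying it,
so it is open whether such a vertex can have all multiplicities equal to 1.
Finally, the construction relies on the subgroups of $G$ and covers only special orders $D.$
We do not know whether equally small support vertices exist for groups of prime order or for the polytope of integer partitions.

\end{document}
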